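\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Aop}{\mathcal{A}}
\newcommand{\Rop}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\title{Explicit solutions to entry and exit problems with
Markov-modulated affine profits: existence for reversible chains
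and undecidability in general}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the infinite time horizon problem of opening and closing a project
at constant costs. The profit rate is an affine function of a geometric
Brownian motion, and its slope and intercept are modulated by an independent,
observable, finite Markov chain. The solution is called explicit if it has
finitely many thresholds. We prove that it is explicit, whatever the slopes
and intercepts, if the chain is reversible. Without reversibility, the optimal
strategy can carry out an arbitrary computation. There is a fixed chain, with
rational jump rates as nearly equal as we please, and a family of rational
profit rates indexed by one integer, for which it is undecidable whether the
solution is explicit, and undecidable whether immediate entry is optimal at a
given price in a given regime. When the number of thresholds in this family is
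finite, it has no computable bound. These problems are non-generic and have
slopes of both signs, and we show that both features are necessary for
infinitely many thresholds to occur.
\\\\
{\em Keywords\/}: Optimal switching, Real options, Regime switching,
Variational inequalities, Undecidability
\\\\
{\em 2020 Mathematics Subject Classifications\/}: 60G40 (93E20, 49J40, 91G50,
03D35)
\end{abstract}

\section{Introduction}\label{sec:intro}

When to open, and when to close, a project with random revenues is one of the
oldest questions in the theory of real options, and much of the appeal of that
theory is that its basic models can be solved explicitly. We ask how far this
remains true when the economy moves between finitely many regimes.

To pose the question, we take a standard Brownian motion $W$ and an
independent Markov chain $I$ on $\{1,\dots,N\}$ with generator $Q$, both of
which are observed. The price is the geometric Brownian motion
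\begin{equation}\label{SDE}
dX_t=bX_t\,dt+\sigma X_t\,dW_t,\qquad X_0=x>0 .
\end{equation}
In regime $i$ an open project earns at the rate
\begin{equation}\label{profit}
h_i(x)=p_ix-q_i ,
\end{equation}
a closed project earns nothing, and each opening or closing costs one unit.
We can equally regard $h_i$ as the advantage of one technology over another,
so that slopes of either sign are natural. The manager chooses a process $Y$,
equal to $1$ when the project is open and to $0$ when it is closed, to maximise
\begin{equation}\label{crit}
J(Y)=\e\Big[\int_0^\infty e^{-rt}Y_t\,h_{I_t}(X_t)\,dt
-\sum_{t\ge0}e^{-rt}|\Delta Y_t|\Big].
\end{equation}

For $N=1$ this is the model of Dixit~\cite{D89}, and it belongs to a well
developed theory. Building on Lamberton and Zervos~\cite{LZ},
Johnson~\cite{J} reads the solution of a stopping problem with payoff $g$ from
the sign of the measure $\Lop g$, where $\Lop$ is the discounted generator. He
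solves six elementary cases and proposes that more complex problems be
assembled from them. Crocce and Mordecki~\cite{CM} give an algorithm of this
kind, while entry and exit problems for general diffusions are solved by
Johnson and Zervos~\cite{JZ} and by Bayraktar and Egami~\cite{BE}. The
principle behind this work is that data with few changes of sign produce few
thresholds, which can then be found from finitely many equations.

Models with regimes have been treated in the same spirit by, amongst others,
Guo and Zhang~\cite{GZ}, Guo, Miao and Morellec~\cite{GMM}, Jobert and
Rogers~\cite{JR} and Ferrari and Rodosthenous~\cite{FR}. These authors let the
dynamics depend on the regime, and their problems have a monotonicity or a
convexity that leaves one or two thresholds in each regime. A finiteness result
that allows for several bands appears in \cite[Section~6]{Rat}, for a dividend
problem whose continuation regions lie in a bounded interval. Each function in
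(\ref{profit}) changes sign at most once, and so one might expect that
(\ref{crit}) always has finitely many thresholds, and that some procedure
finds them.

We show that both expectations are false in general, and that reversibility of
the chain restores the first. Theorem~\ref{th:finite} proves that there are
finitely many thresholds, for all $p$ and $q$, when $Q$ is reversible. This
covers every irreducible two-regime or birth and death chain.
Theorem~\ref{th:main} proves that, for suitable chains arbitrarily close to a
reversible one, the optimal strategy runs any given counter machine, taking one
step each time the price falls by a fixed factor. Consequently, with the chain
held fixed, no algorithm decides whether the number of thresholds is finite,
or whether it is optimal to invest now (Corollary~\ref{cor:und}). These
negative results concern exact solutions, and the data that produce them are
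non-generic. They pass to any class of models that contains
(\ref{SDE})--(\ref{crit}). The positive result, on the other hand, uses the
fact that $b$ and $\sigma$ are the same in all regimes.

Several of our ideas have origins elsewhere. That dynamical systems can
compute is shown by Moore~\cite{Mo} and Branicky~\cite{Br}, and the use of
clock signals to separate reading from writing is found in \cite{Br}.
Smale~\cite{Sm} observed that sign conditions on a system of differential
equations need not restrict its dynamics. Undecidability is known for
partially observed Markov decision processes (Madani, Hanks and
Condon~\cite{MHC}). For fully observed processes in discrete time, Balaji et
al.~\cite{BKNPS} and Piribauer and Baier~\cite{PB} obtain hardness results by
emulating subtraction within monotone Bellman equations. The proof for
reversible chains adapts the method of {\L}ojasiewicz and Simon~\cite{Si}.

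The difficulty specific to a diffusion is that it spreads every signal over all
prices, so that the errors in an unbounded counter would be expected to
accumulate. We overcome this with the sixth of the elementary cases in
\cite{J}, a waiting interval between two stopping regions. The solution on such
an interval depends only on the data within it, and so it provides a pulse that
can be repeated \emph{exactly}.

Section~\ref{sec:form} formulates the problem and its variational inequality,
and Section~\ref{sec:imp} draws some consequences that hold for all data. In
Section~\ref{sec:three} we prove finiteness in three cases, and in
Section~\ref{sec:gen} we treat the general case. Section~\ref{sec:ex} gives
examples, and an Appendix contains the proofs of two lemmas about pulses.

\section{Problem formulation and the variational inequality}\label{sec:form}

We work with the usual augmentation of the filtration generated by $W$ and
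$I$, and the following assumption is in force throughout.

\begin{assm}\label{A1}
The constants $b$, $\sigma$, $r$ satisfy $\sigma>0$ and $r>\max\{0,b\}$.
\hfill$\Box$
\end{assm}

\begin{defn}
A \emph{strategy} with initial mode $y\in\{0,1\}$ is an adapted c\`adl\`ag
process $Y$ with values in $\{0,1\}$ such that $Y_{0-}=y$ and
$\e\sum_{t\ge0}e^{-rt}|\Delta Y_t|<\infty$. The supremum of (\ref{crit}) over
these strategies, for $X_0=x$ and $I_0=i$, is denoted by $v_i^y(x)$.
\hfill$\Box$
\end{defn}

Nothing is lost by taking both costs to be $1$. Since
$\sum_te^{-rt}\Delta Y_t=r\int_0^\infty e^{-rt}Y_t\,dt-y$, any constant entry
and exit costs with a positive sum reduce to this case, on shifting the $q_i$
and changing the unit of money.

We put $z=v^1-v^0$. In regime $i$, immediate entry is optimal on the
\emph{entry region} $\{z_i=1\}$ and immediate exit is optimal on the
\emph{exit region} $\{z_i=-1\}$. The \emph{waiting region} is $\{|z_i|<1\}$.
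A \emph{threshold} of regime $i$ is a boundary point, in $]0,\infty[$, of its
entry or exit region.

For functions $f$ with values in $\R$, and $w$ with values in $\R^N$, we write
\[
\Lop f=\tfrac12\sigma^2x^2f''+bxf'-rf,\qquad (\Aop w)_i=\Lop w_i+(Qw)_i .
\]
Thus $\Lop x^\gamma=\Psi(\gamma)x^\gamma$, where
$\Psi(\gamma)=\frac12\sigma^2\gamma(\gamma-1)+b\gamma-r$. We call a function
\emph{regular} if it is $C^1$ with a locally Lipschitz derivative. Statements
involving second derivatives are understood to hold almost everywhere.

\begin{defn}\label{def:VI}
A regular function $z:\,]0,\infty[\,\to[-1,1]^N$ \emph{solves the variational
inequality} if $\mu:=\Aop z+h$ satisfies, for every $i$,
\begin{equation}\label{VI}
\mu_i\le0\ \text{ on }\{z_i<1\}\qquad\text{and}\qquad
\mu_i\ge0\ \text{ on }\{z_i>-1\}.
\end{equation}
\mbox{}\hfill$\Box$
\end{defn}

The reduction of a problem with two modes to one with two obstacles is
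standard (see Hamad\`ene and Jeanblanc~\cite{HJ}). We prove the version that we
need.

\begin{prop}\label{prop:ver}
The function $v^1-v^0$ is the unique solution of the variational inequality.
It is optimal to enter on reaching the entry region and to exit on reaching the
exit region.
\end{prop}

\begin{proof}
For $k\ge2$, let $\vartheta_k$ be continuous, odd and non-decreasing, equal to
$0$ on $[0,1-1/k]$ and to $1$ on $[1,\infty[$. The Dirichlet problem for
$\Aop$ on $[1/k,k]$ is uniquely solvable, by the maximum principle. Schauder's
theorem therefore gives a solution of
$(\Aop z)_i+h_i=|h_i|\vartheta_k(z_i)$ with zero boundary values. If the
maximum of $z_i(x)$ over $i$ and $x$ exceeded $1$, we would have
$0>(\Aop z)_i=|h_i|-h_i$ where it is attained. The minimum is treated
similarly, so $|z_i|\le1$ and $|(\Aop z)_i|\le2|h_i|$. These functions are
locally bounded in $C^2$, uniformly in $k$, and any subsequential limit solves
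the variational inequality.

Now let $z$ be any solution. Since $z_i'=z_i''=0$ almost everywhere on
$\{|z_i|=1\}$, we have $|\mu_i(x)|\le C(1+x)$. Let $Z_t=z_{I_t}(X_t)$ and let
$\tau$ be the minimum of $k$ and the exit time of $X$ from $[1/k,k]$. The
It\^o--Tanaka--Meyer formula and integration by parts give
\[
\e\big[e^{-r\tau}Y_\tau Z_\tau\big]=yz_i(x)
+\e\int_0^\tau e^{-rt}Y_t\,(\mu-h)_{I_t}(X_t)\,dt
+\e\sum_{t\le\tau}e^{-rt}Z_t\,\Delta Y_t .
\]
Let $Y^*$ move to $1$ whenever $Z=1$ and to $0$ whenever $Z=-1$. It is
c\`adl\`ag because $Z$ is, and $Z\Delta Y^*=|\Delta Y^*|$, so the identity
shows that $Y^*$ is a strategy. Letting $k\to\infty$ we obtain, for every
strategy,
\[
J(Y)=yz_i(x)+\e\int_0^\infty e^{-rt}Y_t\,\mu_{I_t}(X_t)\,dt
-\e\sum_{t\ge0}e^{-rt}\big(|\Delta Y_t|-Z_t\Delta Y_t\big).
\]
This is at most $yz_i(x)+\e\int_0^\infty e^{-rt}\mu^+_{I_t}(X_t)\,dt$, with
equality for $Y^*$ by (\ref{VI}). Hence $v^1-v^0=z$.
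\end{proof}

\section{Implications of the variational inequality}\label{sec:imp}

The part played in \cite{J} by $\Lop g$ is played here by the continuous
functions
\[
H_i^\pm(x)=h_i(x)\mp r+\sum_{j\ne i}Q_{ij}\big(z_j(x)\mp1\big),
\]
which satisfy
\begin{equation}\label{H}
\mu_i=(\Lop+Q_{ii})(z_i\mp1)+H_i^\pm .
\end{equation}
Their signs control the thresholds in the familiar way. However, they involve
the unknown solution in the other regimes.

\begin{lem}\label{l:sign}
If $H_i^\pm$ has no zero in an open interval, then $\{z_i=\pm1\}$ meets that
interval in a connected set, which may be empty.
\end{lem}

\begin{proof}
By symmetry we consider $f=z_i+1\ge0$. If $H_i^->0$, then (\ref{VI}) and
(\ref{H}) give $f''<0$ near any zero of $f$, so $f$ has no zero. If
$H_i^-<0$, they give $f''>0$ near any positive local maximum. There is then no
such maximum, and $f$ vanishes between any two of its zeros.
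\end{proof}

We refer to $0$ and $\infty$ as the two \emph{ends}.

\begin{lem}\label{l:ends}
There are $z^0,z^1\in\R^N$ such that $z(x)=z^0+xz^1+o(x)$ as $x\downarrow0$,
and $z$ has a limit as $x\uparrow\infty$.
\end{lem}

\begin{proof}
For a fixed strategy, $J(Y)$ is affine in $x$, with a slope of modulus at most
$\max_j|p_j|/(r-b)$. So $v_i^y$ is convex and Lipschitz, which proves the first
claim. The largest slope, $a_i$ say, is attained by the strategy
$Y_t=\mathbf 1\{p_{I_t}>0\}$ and does not depend on $y$. Hence
$v_i^y(x)-a_ix$ is non-increasing and bounded below, which proves the second.
\end{proof}

The operator $\Aop$ commutes with dilations. Therefore, if
$w(x)=x^\gamma(\zeta+o(1))$ at one of the ends, then
\begin{equation}\label{scale}
k^{-\gamma}(\Aop w)(kx)\longrightarrow x^\gamma\big(\Psi(\gamma)+Q\big)\zeta
\end{equation}
in the sense of distributions, as $k$ tends to that end.

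The next argument compares orders of vanishing. Arguments of this type are used
by Shen and Pang~\cite{SP} and in \cite[Section~6]{Rat}.

\begin{prop}\label{prop:loc}
The thresholds have no accumulation point in $]0,\infty[$.
\end{prop}

\begin{proof}
Suppose that they accumulate at $x_0$ from the right, the other side being
similar. Let $\sO$ be the set of regimes whose thresholds do so. On a short
interval to the right of $x_0$, every other regime has either $|z_i|<1$ or
$|z_i|=1$ throughout. Denote these two sets of regimes by $\sW$ and $\sS$. For
$j\in\sO$ we have $z_j(x_0)=\pm1$ and $z_j'(x_0)=0$.

Let $\hat z$ be the real analytic function that has the same value and
derivative as $z$ at $x_0$, is constant in the coordinates $\sO\cup\sS$, and
satisfies $\hat\mu:=\Aop\hat z+h=0$ in the coordinates $\sW$. Put
$w=z-\hat z$. At almost every point, each coordinate satisfies either
$w_i''=0$ or $(\Aop w)_i=-\hat\mu_i$, so that
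\[
|w''|\le C\big(|w|+|w'|+\max_{j\in\sO}|\hat\mu_j|\big).
\]
If $\hat\mu_j\equiv0$ for all $j\in\sO$, then $w=0$ by Gronwall's inequality,
which contradicts $\sO\ne\emptyset$. Otherwise, choose $j\in\sO$ for which the
order of vanishing $k$ of $\hat\mu_j$ at $x_0$ is least. Gronwall's inequality
gives $w=O((x-x_0)^{k+1})$. Taking the sign of $z_j(x_0)$, we see that
$H_j^\pm=\hat\mu_j+\sum_{l\ne j}Q_{jl}w_l$ has no zero immediately to the right
of $x_0$. By Lemma~\ref{l:sign}, this contradicts $j\in\sO$.
\end{proof}

Between consecutive thresholds, the coordinates of $z$ that are not equal to
$\pm1$ solve a linear system of Euler type. They are therefore finite
combinations of terms $x^\gamma(\log x)^k$, with $\gamma$ possibly complex.
When the thresholds are finite in number, $z$ consists of finitely many such
pieces, joined by smooth fit. In that case we say that the solution is
\emph{explicit}.

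\section{Three cases in which the solution is explicit}\label{sec:three}

We consider the following conditions on the data.

\begin{enumerate}[{CASE }I]
\item\label{MON} The slopes $p_i$ are all non-negative, or all non-positive.
\item\label{GEN} No slope $p_i$ is zero, and there is no regime $i$ with both
$|z_i^0|=1$ and $((Q-r)z^0)_i=q_i$.
\item\label{REV} The chain is reversible: there are $m_i>0$ with
$m_iQ_{ij}=m_jQ_{ji}$ for all $i,j$.
\end{enumerate}

Case~\ref{MON} is the monotone situation familiar from the literature, and
Case~\ref{GEN} is a non-degeneracy condition at the two ends. The substance of
the next theorem is Case~\ref{REV}, which places no condition on $p$ or $q$.

\begin{thrm}\label{th:finite}
Suppose that Assumption~\ref{A1} holds. In each of
Cases~\ref{MON}--\ref{REV}, the problem (\ref{SDE})--(\ref{crit}) has finitely
many thresholds. In Case~\ref{MON} there are at most two in each regime. For
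every $Q$, Case~\ref{GEN} holds for all $(p,q)$ outside a finite union of
hyperplanes.
\end{thrm}

\noindent\textbf{Proof of Case \ref{MON}. }
Replacing $h$ by $-h$ replaces $z$ by $-z$, so we may suppose that $p\ge0$. Let
$x<x'$, let $Y$ start from mode $1$ and price $x$, and let $Y'$ start from mode
$0$ and price $x'$. Using instead $Y\vee Y'$ at $x'$ and $Y\wedge Y'$ at $x$
does not decrease the total running profit and does not increase the total
cost. Hence $v_i^1(x')+v_i^0(x)\ge v_i^1(x)+v_i^0(x')$, and $z_i$ is
non-decreasing.

\medskip\noindent\textbf{Proof of Case \ref{GEN}. }
As $x\uparrow\infty$ we have $H_i^\pm(x)/x\to p_i\neq0$. As $x\downarrow0$,
either $|z_i^0|<1$, or $z_i^0=\pm1$ and
$H_i^\pm\to((Q-r)z^0)_i-q_i\ne0$. By Lemma~\ref{l:sign}, thresholds accumulate
at neither end, and Proposition~\ref{prop:loc} shows that they are finite in
number.

For the last claim, fix one of the $3^N$ ways of specifying which coordinates
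of $z^0$ equal $1$, which equal $-1$ and which lie in $]-1,1[$. By
(\ref{scale}), those of the third kind satisfy $((Q-r)z^0)_i=q_i$. Principal
submatrices of $Q-r$ are invertible, so $z^0$ is an affine function of the
corresponding $q_i$ alone. The same equation in any other coordinate therefore
confines $q$ to a hyperplane.

\medskip\noindent\textbf{Proof of Case \ref{REV}. }
By Proposition~\ref{prop:loc}, it is enough to rule out accumulation at an end.
Fix an end, and suppose that the set $\sO$ of regimes whose thresholds
accumulate there is not empty. We work so close to the end that every other
regime belongs to $\sW$, where $|z_i|<1$ throughout, or to $\sS$, where
$|z_i|=1$ throughout. Put $\sG=\sO\cup\sW$ and let $\bar z$ be the limit of $z$
at the end. For $j\in\sO$ we have $\bar z_j=\pm1$, we may assume that
$z_j\ne-\bar z_j$, and we write $H_j$ for the corresponding $H_j^\pm$. By
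Lemma~\ref{l:sign},
\begin{equation}\label{zeros}
\text{both $z_j-\bar z_j$ and $H_j$ have zeros arbitrarily close to the end.}
\end{equation}

\emph{Subtracting leading terms.} If the end is $\infty$, then $p_i=0$ on
$\sG$. This follows from (\ref{zeros}) on $\sO$, and from (\ref{scale}) with
$\gamma=1$, $\zeta=0$ on $\sW$. The same two facts, now with $\gamma=0$, show
at either end that $(Q-r)\bar z=q$ on $\sG$. So $w=z-\bar z$ satisfies
\begin{equation}\label{rem}
w=0\text{ on }\sS,\qquad w=z-\bar z\text{ on }\sO,\qquad
\mu=\Aop w+x^\gamma a\text{ on }\sG,
\end{equation}
with $\gamma=1$ and $a=p$. We call a regular function that satisfies
(\ref{rem}) with $a=0$ a \emph{remainder}.

Suppose that $w$ satisfies (\ref{rem}) and that $w=x^\gamma(\zeta+o(1))$. Then
$\zeta=0$ on $\sS$, and also on $\sO$ by (\ref{zeros}). Moreover
\begin{equation}\label{eig}
\big(\Psi(\gamma)+Q\big)\zeta+a=0\quad\text{on }\sG .
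\end{equation}
On $\sW$ this follows from (\ref{scale}). On $\sO$ it follows from
(\ref{zeros}), because (\ref{H}) gives
$H_j=\sum_{l\ne j}Q_{jl}w_l+x^\gamma a_j$. Consequently $w-x^\gamma\zeta$ is a
remainder. In particular a remainder exists, namely $z-z^0-xz^1$ at $0$ and
$z-\bar z$ at $\infty$.

\emph{Every remainder has a leading term.} Let $w$ be a remainder. We regard it
as a function of $s=|\log x|$ with values in $\R^\sG$, and use the inner
product $\langle f,g\rangle=\sum_im_if_ig_i$. The restriction $Q_\sG$ of $Q$ is
self-adjoint and negative semi-definite. As in Proposition~\ref{prop:loc},
$|w''|\le C(|w|+|w'|)$. Since $w\not\equiv0$, Gronwall's inequality bounds
$|w|+|w'|$ above and below by exponentials. There is thus a unique real
$\gamma$, the \emph{exponent} of $w$, for which $u=x^{-\gamma}w$ satisfies
\begin{equation}\label{subexp}
\limsup_{s\to\infty}\,s^{-1}\log\big(|u(s)|+|u'(s)|\big)=0 .
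\end{equation}
We have $\mu=\frac12\sigma^2x^\gamma\tilde\mu$ on $\sG$, where
\[
\tilde\mu=u''-cu'-Bu,\qquad c=\pm\frac{2\Psi'(\gamma)}{\sigma^2},\qquad
B=-\frac2{\sigma^2}\big(\Psi(\gamma)+Q_\sG\big).
\]
By (\ref{VI}), for each $i\in\sG$ and almost all $s,s'$,
\begin{equation}\label{compl}
u_i(s)\tilde\mu_i(s)=0,\qquad u_i'(s)\tilde\mu_i(s)=0,\qquad
u_i(s')\tilde\mu_i(s)\le0 .
\end{equation}

If $c=0$, then $\Psi(\gamma)=\min\Psi<0$, so $B$ is positive definite and
$(|u|^2)''\ge k^2|u|^2$ for some $k>0$. A non-negative function with this
property either grows or decays at least exponentially, contrary to
(\ref{subexp}). Hence $c\ne0$, and by (\ref{compl}) the function
\[
E=\frac1{2c}\big(|u'|^2-\langle u,Bu\rangle\big)
\qquad\text{satisfies}\qquad E'=|u'|^2 .
\]

We need two estimates. First, every principal submatrix $\tilde B$ of $B$ is
self-adjoint, so $|\langle f,\tilde Bf\rangle|\le C|\tilde Bf|^2$ by the
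spectral theorem. We apply this to the coordinates in which $u(s)$ is not zero.
In those coordinates $Bu=u''-cu'$, and we obtain
\begin{equation}\label{loj}
|E|\le C\big(|u'|^2+|u''|^2\big).
\end{equation}
Second, by (\ref{compl}), every difference quotient $f$ of $u$ satisfies
$\langle f,f''-cf'-Bf\rangle\ge0$. Multiplying by the square of a cut-off
function, integrating by parts and passing to the limit gives
\begin{equation}\label{cacc}
\int_{s+1}^{s+2}|u''|^2\le C\int_s^{s+3}|u'|^2=C\big(E(s+3)-E(s)\big).
\end{equation}
Since $E$ is non-decreasing, (\ref{loj}) and (\ref{cacc}) imply
\[
\max\{|E(s)|,|E(s+3)|\}\le C\big(E(s+3)-E(s)\big).
\]
If $E$ were ever positive it would therefore grow exponentially, contrary to
(\ref{subexp}). So $E\le0$, and the same inequality shows that $E$ tends to
zero exponentially fast. In view of (\ref{cacc}), $u'$ tends to zero and $u$
tends to a limit $\zeta$, both exponentially fast. By (\ref{subexp}),
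$\zeta\ne0$.

\emph{Conclusion.} Equation (\ref{eig}), with $a=0$, shows that the exponent of
every remainder is a root of $\det(\Psi(\gamma)+Q_\sG)=0$. But
$w-x^\gamma\zeta$ is again a remainder, and its exponent is strictly greater
than $\gamma$ if the end is $0$, and strictly smaller if the end is $\infty$.
Repeating the subtraction produces infinitely many roots of a non-zero
polynomial, which is impossible.
\hfill$\Box$

\section{The general case}\label{sec:gen}

We now remove these conditions. It is convenient to use the following model of
computation.

\begin{defn}
A \emph{counter system} is a map $\Delta$ from the subsets of $\{0,\dots,d\}$
to $\{-1,0,1\}^d$ such that $\Delta_j(S)\ge0$ whenever $j\in S$, $j\geq1$. Its
\emph{run} on an integer input $m\ge0$ is defined by
$c_0(k)=\mathbf 1\{k<m\}$ and, for $1\le j\le d$,
\[
c_j(0)=0,\qquad c_j(k+1)=c_j(k)+\Delta_j(S_k),\qquad\text{where }
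S_k=\{0\le j\le d: c_j(k)=0\}.
\]
The run ends at the \emph{halting time} $K=\inf\{k:c_d(k)=1\}\le\infty$.
\hfill$\Box$
\end{defn}

\begin{thrm}\label{th:main}
Let $b,\sigma^2,r$ be rational and satisfy Assumption~\ref{A1}. Fix a counter
system and a number $\Lambda>1$. There exist
\begin{itemize}
\item a rational generator $Q$, whose off-diagonal entries are positive and
within a factor $\Lambda$ of one another,
\item a rational number $\omega\in\,]0,1[$, and
\item rational affine profit rates, constant in all but four regimes, which
depend on a positive integer $\xi$ only through two slopes that are
proportional to $\xi$,
\end{itemize}
together with regimes $i_*$ and $i_S$, $S\subseteq\{0,\dots,d\}$, such that the
following is true. Whenever
\begin{equation}\label{xi}
2\pi m\le\omega\log\xi\le2\pi m+1 ,
\end{equation}
the solution of (\ref{SDE})--(\ref{crit}) and the run on input $m$ are related
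as follows.
\begin{enumerate}[(i)]
\item For $k\ge0$, the waiting region of regime $i_S$ meets the band
$[e^{-2\pi(k+1)/\omega},e^{-2\pi k/\omega}]$ if and only if $k<K$ and
$c_j(k)=0$ for all $j\in S$.
\item The total number of thresholds is at least $2K$, and it is finite if and
only if $K<\infty$.
\item The entry region of regime $i_*$ is $]0,\infty[$ if $K=\infty$, and is
empty if $K<\infty$.
\end{enumerate}
\end{thrm}

\begin{cor}\label{cor:und}
For one such family of problems, with $Q$ fixed and $\xi$ as the only input:
\begin{enumerate}[(a)]
\item no algorithm decides whether the solution is explicit;
\item no algorithm decides whether immediate entry is optimal at the price
$x=1$ in regime $i_*$;
\item no computable function of $\xi$ bounds the number of thresholds in all
the problems whose solution is explicit.
\end{enumerate}
\end{cor}

\begin{proof}
There is a register machine, with instructions of the forms `increment and
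jump' and `jump if zero, otherwise decrement and jump', for which it is
undecidable whether it halts when started with $m$ in the first register and
zero in the others (Minsky~\cite[Chapters 11 and 14]{Mi}). Take one counter for
each register and one, called a flag, for each instruction, with $c_d$ the flag
of the halting instruction. While $c_0>0$, let $\Delta$ increment the first
register. If $c_0=0$ and all flags are zero, let it raise the flag of the first
instruction. If $c_0=0$ and exactly one flag is raised, let it execute that
instruction and move the flag. Otherwise let $\Delta=0$. Then $K<\infty$ if and
only if the machine halts on $m$.

The values of $\xi$ allowed by (\ref{xi}) fill an interval of length greater
than one, so an integer among them can be computed from $m$. By
Theorem~\ref{th:main}, an algorithm as in (a) or (b), or a bound as in (c),
would decide whether $K<\infty$.
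\end{proof}

To prove the theorem we build a network of functions of a variable $s\in\R$,
which will be a multiple of $-\log x$. For a small $\eps>0$ we put
\[
Du=u'-\eps u''\qquad\text{and}\qquad\Gamma(s)=\min\{1,e^{s/\eps}\},
\]
so that $D(\Gamma*f)=f$. We say that a regular function $u$ \emph{rectifies}
$f$ if
\[
u\ge0,\qquad Du\ge f,\qquad\text{and}\qquad Du=f\ \text{ on }\{u>0\}.
\]
This is the variational inequality of a discretionary stopping problem with
running payoff $f$. A \emph{signal} is a continuous function on $\R$ that is
bounded above and is non-positive on $]-\infty,0]$. The next two lemmas are
proved in the Appendix.

\begin{lem}\label{l:rect}
For every signal $f$ there is a least continuous function $\Rop f\ge0$ with
$D\Rop f\ge f$ in the sense of distributions, and it rectifies $f$. Let $w$ be
$C^2$ with $Dw\le f$ on $[s_1,s_2]$, and let $w(s_1),w(s_2)\le0$. Then
$w\le\Rop f$ on $[s_1,s_2]$. The same is true on $[s_1,\infty[$, if
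$w(s_1)\le0$ and $w$ grows at most linearly.
\end{lem}

\begin{lem}\label{l:clock}
There are constants $\ell,\delta,\beta\in\,]0,\frac1{100}]$, an interval
$\cP_4$ of length $\ell$ and, for $l=1,2,3$,
\begin{itemize}
\item a linear combination $\chi_l\le\frac12$ of $1$, $\cos s$ and $\sin s$,
\item a compact interval $\cJ_l\subset[\pi-\frac14,\pi+\frac14]$ that contains
$\cP_l:=\{s\in[0,2\pi]:\chi_l(s)\ge-\delta\}$,
\item a smooth function $B_l\ge0$ supported in $\cJ_l$,
\end{itemize}
such that $\min\cJ_3=\max\cJ_1+\ell$ and, for all sufficiently small $\eps$:
\begin{enumerate}[(a)]
\item $DB_l\ge\chi_l+\delta$ on $[0,2\pi]$;
\item if a signal $f$ satisfies $f\ge\chi_l-\delta$ on $\cJ_l+2\pi k$, then
$\Rop f\ge\beta$ on $\cP_{l+1}+2\pi k$.
\end{enumerate}
\end{lem}

Informally, the clock $\chi_l$ produces one pulse in each period. The first
pulse lasts long enough to suppress the second, and the second lasts long
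enough to suppress the third, but the first is over before the third begins.
We shall read the counters with the first pulse and update them with the third.

\medskip\noindent\textbf{Proof of Theorem \ref{th:main}. }
Fix an integer $n\ge1$ so large that
\[
\lambda:=\Psi(n)>0\qquad\text{and}\qquad
\theta:=\frac{\sigma^2n}{2\Psi'(n)}\in\,]0,1[ .
\]
For a rational $\eps>0$, put $\omega=n\eps/\theta$, $\kappa=\omega\Psi'(n)$ and
$s=-\omega\log x$. Then
\begin{equation}\label{conj}
x^n=e^{-\theta s/\eps}\qquad\text{and}\qquad
(\Lop-\lambda)\big(x^nu(s)\big)=-\kappa\,x^n\,Du(s).
\end{equation}
We call $[2\pi k,2\pi(k+1)]$ \emph{period} $k$, and we fix an integer
$M\ge1/\beta$. Finitely many smallness conditions will be placed on $\eps$.
After $\eps$ we choose two rational numbers, $\nu$ and then $\eta\in\,]0,1]$.
None of these choices depends on $m$ or $\xi$.

\medskip\noindent\textbf{Step 1: the sources. }
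Let $z^\circ$ solve the problem with one regime, discount rate $r+\lambda$ and
profit rate $h^\circ(x)=p^\circ x-2(r+\lambda)$, where $p^\circ>0$. It is
non-decreasing by Case~\ref{MON}. If its exit region were empty we would have
$\mu\ge0$ everywhere, and if its entry region were empty we would have
$\mu\le0$ everywhere. These contradict (\ref{scale}) at $0$ and at $\infty$
respectively. Changing $p^\circ$ dilates $z^\circ$, so we can fix a rational
$p^\circ$ such that
\[
z^\circ=-1\ \text{ on }]0,1]\qquad\text{and}\qquad
z^\circ=1\ \text{ on }[x^\circ,\infty[,
\]
for some $x^\circ$. We require $\omega<1$ and $\omega\log x^\circ\le1$. The two
\emph{sources} are
\[
P(s)=\frac{1+z^\circ(x)}{\rho x^n},\qquad
C_0(s)=\frac{1+z^\circ(\xi x)}{\rho x^n},\qquad\text{where }
\rho=\eta\int_\R\frac{1+z^\circ(x)}{x^n}\,ds .
\]
We shall take $\eta$ so small that $\rho\le1$. By (\ref{xi}),
\begin{equation}\label{C0}
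C_0\ge0,\qquad C_0\ge1\ \text{ on }[0,2\pi m-1],\qquad
C_0=0\ \text{ on }[2\pi m+1,\infty[ .
\end{equation}
Also $\eta P(s)=\eps^{-1}g(s/\eps)$, where $g$ is a probability density on
$]-\infty,0]$ that depends on neither $\eps$ nor $\eta$. For some $C>0$ it
satisfies $g(s)\le Ce^{\theta s}$, with equality for all sufficiently
negative~$s$.

\medskip\noindent\textbf{Step 2: the clocks. }
With $\ii=\sqrt{-1}$, define $F_0=\Gamma*\eta P$ and
$F_1=(\Gamma e^{\ii|\cdot|})*\eta P$. Direct differentiation gives
\begin{equation}\label{F}
DF_0=\eta P,\qquad DF_1=(\eps+\ii)F_1+(1-2\ii\eps)\,\eta P .
\end{equation}
For $s\ge0$ we have $F_0(s)=1$ and $F_1(s)=F_1(0)e^{\ii s}$. For $s\le0$, the
properties of $g$ give
\[
F_0(s)\ge\int_{-\infty}^{s/\eps}g\ge c\,e^{\theta s/\eps},\qquad
|F_1(s)-F_0(s)|\le\int_\R\Gamma(t)\,|t|\,\eta P(s-t)\,dt
\le C\eps\,e^{\theta s/\eps},
\]
where $c,C>0$ do not depend on $\eps$. Hence
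$|F_1(s)-e^{\ii s^+}F_0(s)|\le C\eps F_0(s)$ for all $s$.

Put $\chi_4(s)=\frac12\cos s-\frac34$. For $l=1,\dots,4$, we approximate the
three coefficients of $\chi_l$ by rationals to within $\delta/12$, and replace
$1,\cos s,\sin s$ by $F_0,\operatorname{Re}F_1,\operatorname{Im}F_1$. The
resulting function $\tilde\chi_l$ is exactly $2\pi$-periodic on $[0,\infty[$
and, for small $\eps$,
\begin{equation}\label{clock}
|\tilde\chi_l(s)-\chi_l(s^+)F_0(s)|\le\tfrac12\delta\,F_0(s),\qquad s\in\R .
\end{equation}

Let $l\le3$. Then $\tilde\chi_l\le1$, and $\tilde\chi_l\le0$ outside
$\bigcup_{k\ge0}(\cP_l+2\pi k)$. For any continuous $\varphi\ge0$, the signal
$f=\tilde\chi_l-M\varphi$ obeys three rules.
\begin{enumerate}[(R1)]
\item $\Rop f\le\sum_{k\ge0}B_l(\cdot-2\pi k)$.
\item If $\varphi\ge\beta$ on $\cP_l+2\pi k$, then $f\le0$ and $\Rop f=0$ on
period $k$.
\item If $M\varphi\le\delta/2$ on $\cJ_l+2\pi k$, with $k\geq0$, then
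$\Rop f\ge\beta$ on $\cP_{l+1}+2\pi k$.
\end{enumerate}
Indeed, (R1) follows from Lemma~\ref{l:clock}(a) and the minimality of
$\Rop f$. In (R2) we have $f\le0$ on period $k$ because $M\beta\ge1$, so the
$k$th term can be left out of the bound in (R1). Rule (R3) is
Lemma~\ref{l:clock}(b).

\medskip\noindent\textbf{Step 3: the counters. }
Let $\Pi=\Rop f_*$, where $f_*$ equals $\tilde\chi_3$ on $[0,2\pi]$ and equals
$\tilde\chi_3(0)<0$ elsewhere. By Lemma~\ref{l:clock}, $\Pi\le B_3$ and
$a:=\int\Pi\ge\beta\ell$. Choose a rational $\nu$ with $|\nu a-1|\le\delta/2$.
Note that $\nu\le2/(\beta\ell)$, whatever the value of $\eps$. Using the run on
input $m$, we define
\[
T_S=\sum_{0\le k<K,\ S\subseteq S_k}\Pi(\cdot-2\pi k),
\qquad S\subseteq\{0,\dots,d\}.
\]
By M\"obius inversion there are integers $\Delta_{j,S}$ with
$\Delta_j(S')=\sum_{S\subseteq S'}\Delta_{j,S}$ for every $S'$. For
$1\le j\le d$ we put
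\begin{equation}\label{Cj}
C_j=\Gamma*\Big(\nu\sum_S\Delta_{j,S}T_S\Big)
=\nu\sum_{0\le k<K}\big(c_j(k+1)-c_j(k)\big)\,(\Gamma*\Pi)(\cdot-2\pi k).
\end{equation}
The function $\Gamma*\Pi$ is positive and non-decreasing. It equals $a$ to the
right of $\cJ_3$, and it is at most $a\exp((s-\min\cJ_3)/\eps)$ everywhere.
Since $c_j\ge0$, summation by parts gives $C_j\ge0$. On $\cJ_1+2\pi k$, the
terms of (\ref{Cj}) with index less than $k$ add up to exactly $\nu ac_j(k)$.
Therefore, for small $\eps$,
\begin{equation}\label{read}
|C_j-\nu a\,c_j(k)|\le4e^{-\ell/\eps}\le\frac\delta{2M}
\qquad\text{on }\cJ_1+2\pi k,\quad 0\le k<K .
\end{equation}
It is essential that this bound does not grow with $k$.

\medskip\noindent\textbf{Step 4: halting. }
Let $G=\Gamma*C_d$. Then $G$ rectifies $C_d$. It vanishes identically if
$K=\infty$ and is positive everywhere if $K<\infty$.

Next, let $f=\tilde\chi_4+C_d$. We claim that $f$ is a signal and that
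$L=\Rop f$ satisfies
\begin{equation}\label{latch}
L(s)\le s^+,\qquad L=0\ \text{ on }\,]-\infty,2\pi K-\pi+\tfrac14],\qquad
L\ge\beta\ \text{ on }[2\pi K,\infty[ ,
\end{equation}
which is to be read as $L\equiv0$ when $K=\infty$. By (\ref{clock}),
$\tilde\chi_4\le-\frac15F_0$. If $K=\infty$, then $C_d=0$ and the claim
follows. Otherwise, put $s_0=2\pi K-\pi$ and note that
$C_d=\nu(\Gamma*\Pi)(\cdot-2\pi(K-1))$. For $s\le s_0-\frac12$ we have
$C_d(s)\le2e^{-1/(4\eps)}\Gamma(s)$, while $F_0\ge c\Gamma$ by Step~2. Hence,
for small $\eps$,
\[
f\le0\ \text{ for }s\le s_0-\tfrac12,\qquad
f\le\tfrac14-\tfrac12\cos\tfrac12+\delta<-\tfrac16
\ \text{ for }|s-s_0|\le\tfrac12,
\]
and $f\le1$ everywhere. Fix a smooth function $B_4$ with $0\le B_4'\le1$ that
vanishes on $]-\infty,\frac14]$ and has $B_4'=1$ on $[\frac12,\infty[$. For
small $\eps$ we have $DB_4(\cdot-s_0)\ge f$, so $L\le B_4(\cdot-s_0)$. This
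proves the first two parts of (\ref{latch}).

On $[s_0+\frac\pi2,\infty[$ we have $f\ge\frac12\cos s+\frac14-\delta$. For
small $\eps$, Lemma~\ref{l:rect} therefore applies on this half-line to
\[
w(s)=\tfrac15\big(s-s_0-\tfrac\pi2\big)+\tfrac12(1+\sin s).
\]
Since $w\ge\pi/10$ for $s\ge2\pi K$, the third part follows.

\medskip\noindent\textbf{Step 5: closing the loop. }
For $0\le j\le d$, define
\begin{equation}\label{UV}
U_j=\Rop\big(\tilde\chi_1-MC_j-ML\big),\qquad
V_j=\Rop\big(\tilde\chi_2-MU_j-ML\big).
\end{equation}
We claim that
\begin{equation}\label{T}
T_S\ \text{ rectifies }\ f_S:=\tilde\chi_3-M\sum_{j\in S}V_j-ML .
\end{equation}

On $]-\infty,0]$ and on the periods $k\ge K$ we have $f_S\le0$ and
$U_j=V_j=T_S=0$, by (\ref{latch}), (R1) and (R2). Now let $0\le k<K$, so that
$L=0$ on each $\cJ_l+2\pi k$. We use (\ref{read}) for $j\ge1$ and (\ref{C0})
for $j=0$.
\begin{itemize}
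\item If $c_j(k)=0$, then (R3) gives $U_j\ge\beta$ on $\cP_2+2\pi k$, and so
(R2) gives $V_j=0$ on period $k$.
\item If $c_j(k)\ge1$, then (R2) gives $U_j=0$ on period $k$, and so (R3) gives
$V_j\ge\beta$ on $\cP_3+2\pi k$.
\end{itemize}
If $S\not\subseteq S_k$, it follows that $f_S\le0$ on period $k$, where
$T_S=0$. If $S\subseteq S_k$, it follows that $f_S\le\tilde\chi_3$ on period
$k$, with equality on $\cJ_3+2\pi k$. On that period
$T_S=\Pi(\cdot-2\pi k)$, which is supported in $\cJ_3+2\pi k$. Since $\Pi$
rectifies $f_*$ and $\tilde\chi_3$ is periodic, (\ref{T}) holds in both cases.

\medskip\noindent\textbf{Step 6: the Markov chain. }
We now have a finite family $u=(u_\alpha)$ of functions, which we call
\emph{nodes}. It consists of the sources $P,C_0$, the \emph{linear} nodes
$F_0,\operatorname{Re}F_1,\operatorname{Im}F_1,C_1,\dots,C_d$, and the
\emph{rectifying} nodes $U_j,V_j,T_S,L,G$. By (\ref{F}), (\ref{Cj}), Step~4,
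(\ref{UV}) and (\ref{T}), there is a rational matrix $A$, with zero rows for
the sources, such that
\begin{equation}\label{net}
\begin{aligned}
&Du_\alpha=(Au)_\alpha&&\text{for each linear node},\\
&u_\alpha\text{ rectifies }(Au)_\alpha&&\text{for each rectifying node}.
\end{aligned}
\end{equation}
The matrix $A$ does not depend on $m$ or $\xi$, and its size and its entries
are bounded independently of $\eps$ and $\eta$.

We introduce two regimes, $\alpha$ and $\bar\alpha$, for each node, and let $N$
be the total number of regimes. For distinct nodes $\alpha,\alpha'$ we set
\[
Q_{\alpha\alpha'}=Q_{\bar\alpha\bar\alpha'}
=\lambda_\alpha+\kappa A_{\alpha\alpha'}^+,\qquad
Q_{\alpha\bar\alpha'}=Q_{\bar\alpha\alpha'}
=\lambda_\alpha+\kappa A_{\alpha\alpha'}^-,\qquad
Q_{\alpha\bar\alpha}=Q_{\bar\alpha\alpha}=\lambda_\alpha ,
\]
where
\[
\lambda_\alpha=\frac1N\Big(\lambda-\kappa A_{\alpha\alpha}
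-\kappa\sum_{\alpha'\ne\alpha}|A_{\alpha\alpha'}|\Big).
\]
All these rates are $\lambda/N+O(\eps)$, so for small $\eps$ they are positive
and within a factor $\Lambda$ of one another. For any vector with
$z_{\bar\alpha}=-z_\alpha$ for all $\alpha$, we have
\begin{equation}\label{odd}
(Qz)_\alpha=\kappa(Az)_\alpha-\lambda z_\alpha=-(Qz)_{\bar\alpha}.
\end{equation}

Let $e_\alpha=0$ for linear nodes and $e_\alpha=-1$ for all other nodes. We give
the regimes $P$ and $C_0$ the profit rates $h^\circ(x)$ and $h^\circ(\xi x)$.
For every other node we take the constant rate
$h_\alpha=(r+\lambda)e_\alpha-\kappa(Ae)_\alpha$, and in all cases we put
$h_{\bar\alpha}=-h_\alpha$. Our candidate for the solution is
\[
z_\alpha(x)=e_\alpha+\rho\,x^nu_\alpha(s),\qquad z_{\bar\alpha}=-z_\alpha .
\]

The functions $\eta P$, $U_j$, $V_j$, $T_S$ and $L$ are bounded by a multiple
of $e^{\theta s/\eps}$, uniformly in $m$, $\xi$ and $\eta$. Since $0<\theta<1$,
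convolution with $\Gamma$ preserves such a bound, so it holds for every node
that is not a source. As $\rho$ is proportional to $\eta$, we can fix $\eta$ so
that $\rho\le1$ and $\rho x^n|u_\alpha|<1$ for all these nodes.

For the sources, $z_\alpha$ is $z^\circ(x)$ or $z^\circ(\xi x)$, and
(\ref{odd}) gives $\mu_\alpha=(\Lop-\lambda)z_\alpha+h_\alpha$. So (\ref{VI})
holds by the definition of $z^\circ$. For the other nodes, (\ref{conj}) and
(\ref{odd}) give
\begin{equation}\label{mu}
\mu_\alpha=\kappa\rho\,x^n\big((Au)_\alpha-Du_\alpha\big).
\end{equation}
By (\ref{net}), a linear node has $|z_\alpha|<1$ and $\mu_\alpha=0$. A
rectifying node has $-1\le z_\alpha<0$ and $\mu_\alpha\le0$, with
$\mu_\alpha=0$ where $z_\alpha>-1$. Finally $\mu_{\bar\alpha}=-\mu_\alpha$.
Thus $z$ solves the variational inequality, and $z=v^1-v^0$ by
Proposition~\ref{prop:ver}.

\medskip\noindent\textbf{Step 7: the thresholds. }
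For a rectifying node, the waiting region of $\alpha$, and of $\bar\alpha$, is
$\{u_\alpha>0\}$. This proves (i) with $i_S=T_S$, and (iii) with $i_*=\bar G$.
The function $T_\emptyset$ vanishes at the end points of every period, and is
positive somewhere in each period $k<K$. So there are at least $2K$ thresholds.

Suppose that $K<\infty$. The regimes belonging to the sources have two
thresholds each, and those belonging to $G$ or to a linear node have none. The
thresholds of the remaining regimes lie in $0\le s\le2\pi K$, by Steps 4 and~5,
and so they are finite in number by Proposition~\ref{prop:loc}. This proves
(ii).
\hfill$\Box$

\begin{rem}
By Theorem~\ref{th:finite}, a problem with infinitely many thresholds must have
slopes of both signs, data in an exceptional union of hyperplanes, and a chain
that is not reversible. Since $\Lambda>1$ is arbitrary, the last condition has
no quantitative form: the chain can be as close as we like to one that jumps
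at equal rates between all regimes.
\end{rem}

\begin{rem}
The ability to reverse a decision also matters. If only one switch is allowed,
then in each regime the value function is convex and the payoff from stopping
is affine, so the stopping region is an interval for every $Q$.
\end{rem}

\begin{rem}
Corollary~\ref{cor:und} is about exact solutions. The pulses that carry step
$k$ of the computation have a monetary size that decays geometrically in $k$,
and we do not claim that nearly optimal strategies are hard to find.
\end{rem}

\section{Examples}\label{sec:ex}

Our first example shows that few regimes are needed for the solution not to be
explicit. We keep only the nodes $P$, $F_0$, $\operatorname{Re}F_1$,
$\operatorname{Im}F_1$ and
\[
T=\sum_{k\ge0}\Pi(\cdot-2\pi k),
\]
which rectifies $\tilde\chi_3$. Step~6 then produces a problem with ten
regimes, in eight of which the profit rate does not depend on the price. In
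regime $T$, as the price falls to zero, the exit region and the waiting region
alternate for ever. The pattern repeats each time the price is multiplied by
$e^{-2\pi/\omega}$.

This example has a consequence for generic data. Keep its chain, and let
$(p,q)$ tend to its data. The value functions converge locally uniformly, so
each point of the waiting region of $T$ eventually lies in the perturbed
waiting region. On a short interval around $s=2\pi k$, $k\ge1$, we have
$\mu_T<0$ by (\ref{mu}). The perturbed exit region must eventually meet this
interval, since otherwise the inequality $\mu_T\ge0$ would pass to the limit in
the sense of distributions. So, for every $k$, there is a non-empty open set of
profit rates with at least $k$ thresholds. The finite number in
Case~\ref{GEN} therefore has no bound in terms of $b$, $\sigma$, $r$ and $Q$.

Our second example has no periodic pattern. Take $d=4$, let $c_4$ stay at zero,
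and let the other counters change as follows.
\begin{center}
\begin{tabular}{ll}
condition & change in $(c_1,c_2,c_3)$\\ \hline
$c_3=0,\ c_1>0$ & $(-1,1,0)$\\
$c_3=0,\ c_1=0$ & $(0,1,1)$\\
$c_3>0,\ c_2>0$ & $(1,-1,0)$\\
$c_3>0,\ c_2=0$ & $(0,0,-1)$
\end{tabular}
\end{center}
The run passes from $(j,0,0)$ to $(j+1,0,0)$ in $2j+3$ steps, and $c_2$ and
$c_3$ do not vanish together in between. We apply Theorem~\ref{th:main}(i) with
$S=\{2,3\}$. In regime $i_S$, immediate exit is optimal throughout the $k$th
band of prices unless $k+1$ is a perfect square. When it is a square, the band
contains an interval on which it is strictly better to keep the project open.

\appendix
\section{Constructing the pulses in Lemmas \ref{l:rect} and \ref{l:clock}}

\noindent\textbf{Proof of Lemma \ref{l:rect}. }
We use the concave majorant description of stopping problems (see Dayanik and
Karatzas~\cite{DK}). In the variable $t=e^{s/\eps}\in\,]0,\infty[$ we have
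$D=-\eps^{-1}t^2\partial_t^2$. Let $\Phi$ be any $C^2$ solution of $D\Phi=f$.
Then $Du\ge f$ if and only if $u-\Phi$ is concave in $t$. The function
$\Gamma*f^+$ is finite, non-negative and has this property. So $-\Phi$ has a
finite least concave majorant $V$, and $\Rop f=\Phi+V$.

The function $V$ is affine on each component of $\{V>-\Phi\}$. At each point
where $V=-\Phi$ it is differentiable, with $V'=-\Phi'$. Hence $V'$ is locally
Lipschitz, and $\Rop f$ rectifies $f$.

For the comparison, $\Rop f-w$ is concave in $t$ on the interval in question.
On a bounded interval it is non-negative at both end points, and hence
throughout. On a half-line it is bounded below by $-C(1+|\log t|)$. Concavity
then forces it to be non-decreasing, and it is non-negative at the left end
point.
\hfill$\Box$

\medskip\noindent\textbf{Proof of Lemma \ref{l:clock}. }
For $\ell\le1/200$ we write $\langle j,k\rangle=[\pi+j\ell,\pi+k\ell]$. We
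choose \emph{windows} $[a_l,b_l]$ and intervals $\cJ_l$ as follows.
\begin{center}
\begin{tabular}{cccc}
$l$ & $[a_l,b_l]$ & $a_l+\frac32(b_l-a_l)$ & $\cJ_l$\\ \hline
1 & $\langle0,12\rangle$ & $\pi+18\ell$ & $\langle-1,19\rangle$\\
2 & $\langle1,17\rangle$ & $\pi+25\ell$ & $\langle0,26\rangle$\\
3 & $\langle21,23\rangle$ & $\pi+24\ell$ & $\langle20,25\rangle$
\end{tabular}
\end{center}
We put $\cP_4=\langle22,23\rangle$ and
\[
\chi_l(s)=\cos\Big(s-\frac{a_l+b_l}2\Big)-\cos\frac{b_l-a_l}2
=2\sin\frac{s-a_l}2\,\sin\frac{b_l-s}2 .
\]
On $[-1,2\pi+1]$, this function is positive on $]a_l,b_l[$ and negative outside
$[a_l,b_l]$. Let $d_l$ be the first zero after $a_l$ of
$\Phi_l(s)=\int_{a_l}^s\chi_l$. On $\cJ_l$ we have
$\chi_l=\frac12(s-a_l)(b_l-s)+O(\ell^4)$, and so
$d_l=a_l+\frac32(b_l-a_l)+o(\ell)$. We fix $\ell$ so small that this error is
less than $\ell/2$. Then $[a_l,d_l]$ lies in the interior of $\cJ_l$. Moreover
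$]a_l,d_l[$ contains the next window when $l=1,2$, and contains $\cP_4$ when
$l=3$.

As $\delta\downarrow0$, the sets $\cP_1,\cP_2,\cP_3$ shrink to the windows. So
there is $\beta\in\,]0,\frac1{100}]$ such that, for all small $\delta$, we have
$\cP_l\subset\cJ_l$ and $\cP_{l+1}\subset\,]a_l,d_l[$, and the function
$w(s)=\Phi_l(s)-2\delta(s-a_l)$ is at least $\beta$ on $\cP_{l+1}$. We have
$w(a_l)=0$, $w(d_l)<0$ and, for $\eps\le\delta$, $Dw\le\chi_l-\delta$. Applying
Lemma~\ref{l:rect} to $w(\cdot-2\pi k)$ proves (b).

For (a), integrate $\chi_l+2\delta$ from the point just before $a_l$ where it
becomes positive, up to the first point where the integral returns to zero, and
extend the result by zero. Since $\chi_l(d_l)<0$, for small $\delta$ this
Lipschitz function is supported in the interior of $\cJ_l$. It is non-negative,
and its derivative is at least $\chi_l+2\delta$ almost everywhere on
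$[-1,2\pi+1]$. We fix such a $\delta$ and mollify. This gives a smooth
$B_l\ge0$, supported in $\cJ_l$, with $B_l'\ge\chi_l+\frac32\delta$ on
$[0,2\pi]$. Then (a) holds as soon as $\eps\sup|B_l''|\le\delta/2$.
\hfill$\Box$

\end{document}
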